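# HOW MUCH INDEPENDENCE DOES THE MINIMUM VOLUME ENCLOSING PARALLELOTOPE NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we ask how much independence bounded component analysis (BCA) can give up. Suppose that every $t$ of $k$ bounded sources are independent, while larger groups may be coupled arbitrarily. For which $t$ must the minimum volume enclosing parallelotope (MVEP) of the support of a noiseless, full column rank mixture be the true one? If the sources, scaled to $[-1,1]$, have variances at least $v$, then $t=(1+o(1))/(2v)$ suffices in every dimension as $v\to0$, and the constant is sharp when $k\ge v^{-4}$. With no bound on the variances, the threshold is $(1+o(1))\sqrt k$. If only the *supports* are $t$-wise independent, the threshold is exactly $\lfloor k/2\rfloor+2$ for every $k\ge3$. The last result is a volume inequality for parallelotopes that meet the faces of a box, and it covers data that are far from sufficiently scattered.

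## 1. INTRODUCTION

Bounded component analysis [1, 2] separates sources by the shape of their joint support, whereas independent component analysis (ICA) [3] relies on their joint distribution. Hu and Huang [4] cast BCA as the search for the MVEP of the data. Mutually independent sources have a box as the convex hull of their support, so the criterion clearly recovers them. Its purpose, however, is to handle dependent sources. We measure how well it does so by the size of the groups of sources that must remain independent.

### 1.1. The BCA model

Let $x=A^\natural s^\natural$, where $A^\natural\in\mathbb R^{d\times k}$ has rank $k$ and each source $s^\natural_c$ is bounded and nonconstant. Write $s^\natural=\Lambda s+b^\natural$, with $\Lambda$ positive diagonal, so that the support of each $s_c$ has minimum $-1$ and maximum $1$. We call $s$ the normalized sources and denote the convex hull of their support by $K\subseteq[-1,1]^k$. A finite data set is the case of finite support. The criterion of [4] is

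$$\min_{A,b}\ \det A^\top A\quad\text{subject to}\quad \operatorname{supp}(x)\subseteq A\big([-1,1]^k+b\big).\tag{1}$$

### 1.2. Identifiability under dependence

**Definition 1.** The MVEP *identifies* the sources if the optimal $A$ in (1) are exactly the matrices obtained from $A^\natural\Lambda$ by permuting columns and changing their signs.

The early guarantees for BCA require $K$ to be the whole box [1, 2]. Tatli and Erdogan [5], and Hu and Huang [4] for unknown shifts, weakened this to the sufficiently scattered condition, which requires $K$ to contain the Euclidean unit ball. Binary sources and their connection with Hadamard's determinant problem are treated in [6].

Independence of supports also appears in representation learning [7, 8], where it has been relaxed to pairs of sources for tractability [9]. Relaxations of independence suited to cumulant methods are studied in [10, 11]. To our knowledge, the order of independence needed by the volume criterion has not been determined, for either distributions or supports.

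## 2. MVEP UNDER LIMITED INDEPENDENCE

### 2.1. MVEP via widths

Define the seminorm

$$N(p)=\tfrac12\Big(\max_{s\in K}p^\top s-\min_{s\in K}p^\top s\Big).$$

In all the proofs below, $K$ has nonempty interior. Every feasible $A$ then equals $A^\natural\Lambda P^{-1}$ for an invertible $P$. A suitable shift exists exactly when every row $p$ of $P$ has $N(p)\le1$, and we call such a $P$ *feasible*. The identity is feasible, and the objective is proportional to $(\det P)^{-2}$. Hence identification means that

$$P\text{ feasible and }|\det P|\ge1\quad\Longrightarrow\quad P\text{ is a signed permutation}.\tag{2}$$

Throughout, $\|\cdot\|$ is the Euclidean norm.

### 2.2. Identifiability

**Assumption 1** ($t$-wise independence). Every $t$ of the normalized sources are mutually independent, and $\operatorname{Var}(s_c)\ge v$ for all $c$.

Let $t^*(k,v)$ be the least $t$ for which the MVEP identifies all sources satisfying Assumption 1. Clearly $t^*(k,v)\le k$. Let $\omega_\ell$ be the largest eigenvalue of the symmetric tridiagonal matrix $J_\ell$ with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt\ell$.

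**Theorem 1.**

1. *If the integers $\ell,m\ge1$ satisfy $v\omega_\ell^2\ge1$ and $m(m-1)\ge\ell$, then $t^*(k,v)\le2\ell+m+1$ for every $k$.*
2. *As $v\to0$, we have $t^*(k,v)\le(1+o(1))/(2v)$ uniformly in $k$, and $t^*(k,v)=(1+o(1))/(2v)$ uniformly over $k\ge v^{-4}$.*
3. *If a Hadamard matrix of order $h$ exists and $2\le h\le k$, then $\lfloor\sqrt h\rfloor+1\le t^*(k,0)\le\lfloor\sqrt k\rfloor+2$. In particular, $t^*(k,0)=(1+o(1))\sqrt k$.*

For symmetric sources, $1/v$ bounds the peak-to-average power ratio, so the required order of independence is asymptotically half this ratio. For uniform sources we have $v=1/3$ and $\omega_2=\sqrt3$, so 7-wise independence suffices in every dimension. The lower bounds concern the volume criterion only. Fourth-order cumulant methods, when they apply, use just 4-wise independence.

We next drop all assumptions on probabilities.

**Assumption 2** ($t$-wise independent supports). For every set $T$ of $t$ coordinates and every $\varepsilon\in\{\pm1\}^T$, some $s\in K$ has $s_T=\varepsilon$.

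The other $k-t$ entries of that point may be chosen adversarially in $[-1,1]$.

**Theorem 2.** *Let $k\ge3$ and $1\le t\le k$. The MVEP identifies all sources satisfying Assumption 2 if and only if $t\ge\lfloor k/2\rfloor+2$.*

Geometrically, a parallelotope that meets every face of $[-1,1]^k$ of dimension $\lceil k/2\rceil-2$ has volume greater than $2^k$, unless it is the box itself.

Theorem 2 does not follow from [4, 5]. For $2t>k$, the set

$$\{s\in[-1,1]^k:\ |\mathbf 1^\top s|\le 2t-k\}$$

satisfies Assumption 2 and has half-width $(2t-k)/\sqrt k$ along the diagonal. Sufficient scattering therefore cannot be guaranteed before $t\ge(k+\sqrt k)/2$. At our threshold, this set contains no ball of radius greater than $4/\sqrt k$, yet it is identified.

These results concern the global optimum of (1), and we make no claim about algorithms. We leave open the crossover between parts 2 and 3 of Theorem 1, and whether the box is always *one of* the minimizers under Assumption 2 with $t=\lfloor k/2\rfloor+1$.

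## 3. INDEPENDENT GROUPS OF SOURCES

In this section, we prove Theorem 1.

### 3.1. Upper bounds

It suffices to show that $N(p)>\|p\|$ whenever $p$ has at least two nonzero entries. Since $N(e_c)=1$, Hadamard's inequality then gives (2), as in [5]. We bound $N$ by reweighting the distribution with squared polynomials, a device familiar from coding theory and moment problems [12, 13].

Order the coordinates so that the numbers $a_c=|p_c|$ are nonincreasing, with $a_2>0$. We may assume $t=2\ell+m+1\le k$. For $c>m$, put

$$Z_c=p_c(s_c-\mathbb Es_c),\qquad \pi_c=\mathbb EZ_c^2,$$

and let

$$Z=\sum_{c>m}Z_c,\qquad V=v\sum_{c\ge m+\ell}a_c^2.$$

Every expectation below expands into terms involving at most $t$ sources. It may therefore be computed as if all sources were independent.

Suppose first that $V>0$. Let $S_j$ be the $j$th elementary symmetric polynomial. The variables $g_j=S_j((Z_c))/\sqrt{S_j(\pi)}$, for $0\le j\le\ell$, are orthonormal, and $\mathbb E[Zg_ig_j]=0$ when $|i-j|\ge2$. For $j<\ell$, deleting any $j$ of the $\pi_c$ leaves a sum of at least $V$. Thus $(j+1)S_{j+1}(\pi)\ge VS_j(\pi)$, and

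$$\mathbb E[Zg_jg_{j+1}]=(j+1)\sqrt{S_{j+1}(\pi)/S_j(\pi)}\ge\sqrt{(j+1)V}.$$

Let $(\theta_0,\dots,\theta_\ell)$ be the nonnegative unit eigenvector of $J_\ell$ for $\omega_\ell$, and put $g^\pm=\sum_j(\pm1)^j\theta_jg_j$. Then $\mathbb E(g^\pm)^2=1$. The diagonal terms cancel in the following difference, giving

$$\mathbb E[Z(g^+)^2]-\mathbb E[Z(g^-)^2]\ge2\omega_\ell\sqrt V.$$

If $V=0$, the same holds with $g^\pm=1$.

Let $w^\pm$ be the indicator of the event $\{\pm p_cs_c\ge(1-\delta)a_c\text{ for all }c\le m\}$, divided by its probability, which is positive. Each $W^\pm=w^\pm(g^\pm)^2$ is nonnegative with mean one. Hence

$$2N(p)\ge\mathbb E[W^+p^\top s]-\mathbb E[W^-p^\top s].$$

Letting $\delta\to0$ gives

$$N(p)\ge\sum_{c\le m}a_c+\omega_\ell\sqrt v\,\Big(\sum_{c\ge m+\ell}a_c^2\Big)^{1/2}.\tag{3}$$

The cross terms in $(\sum_{c\le m}a_c)^2$ have a positive sum that is at least $m(m-1)a_m^2$. This sum therefore exceeds $(\ell-1)a_m^2$. So the first term of (3) is greater than $\|(a_1,\dots,a_{m+\ell-1})\|$. Since $\omega_\ell\sqrt v\ge1$, we obtain $N(p)>\|p\|$, which proves part 1.

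Testing $J_\ell$ on the indicator of its last $\lfloor\sqrt\ell\rfloor$ coordinates gives $\omega_\ell\ge(2-o(1))\sqrt\ell$. We may thus take $\ell=(1+o(1))/(4v)$ and $m=\lceil\sqrt\ell\rceil+1$. This is the upper bound in part 2.

For part 3, take $g^\pm=1$ and $m=\lfloor\sqrt k\rfloor+1$. Then $(m+1)$-wise independence gives $N(p)\ge\sum_{c\le m}a_c$. This exceeds $\|p\|$ by the same cross-term argument, because $m(m-1)>k-m$.

### 3.2. Sparse sources

Let $t\le h$. For $I\subseteq\{1,\dots,h\}$ with $|I|\le t$, define

$$w(I)=\sum_{J\supseteq I,\ |J|\le t}(-1)^{|J\setminus I|}h^{-|J|}=h^{-|I|}\sum_{i=0}^{t-|I|}(-1)^i\binom{h-|I|}{i}h^{-i}.$$

The terms alternate and do not increase in magnitude, so $w(I)\ge0$. Inclusion–exclusion gives $\sum_{I\supseteq J}w(I)=h^{-|J|}$ for $|J|\le t$. In particular, $w$ is a probability distribution.

Draw $I$ from $w$, and let $\xi$ have independent random signs on $I$ and zeros elsewhere. Then $\xi$ is $t$-wise independent, each entry attains $\pm1$, and $\|\xi\|_1\le t$.

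Let $H$ be a Hadamard matrix of order $h$, and let $t=\lfloor\sqrt h\rfloor$. Extend $\xi$ by $k-h$ independent random signs. The matrix $P=(H/t)\oplus I$ is feasible and has $|\det P|=(\sqrt h/t)^h\ge1$, so (2) fails.

Paley's construction [14] gives a Hadamard matrix of order $q+1$ for every prime $q\equiv3\pmod4$. By the prime number theorem in arithmetic progressions, we can take $h=(1-o(1))k$. This completes part 3.

### 3.3. The sharp constant

We need $t$-wise independent signs for which *all* Hadamard coefficients are small. The duality argument below follows [15, 16], and the scale $\sqrt{2t}$ is the Mhaskar–Saff range of Gaussian-weighted polynomials [17].

**Lemma 1.** *Fix $\delta\in(0,1)$ and let $t$ be sufficiently large. Let $H$ be a Hadamard matrix whose order $h$ is the power of two in $[t^4,2t^4)$. There is a $t$-wise independent vector $\zeta\in\{\pm1\}^h$ with uniform marginals that always satisfies*

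$$\|H\zeta\|_\infty/\sqrt h\le L:=(1+\delta)\sqrt{2t}.$$

*Proof.* Let $y$ be uniform on $\{\pm1\}^h$, and let $q$ be the probability mass function of $U(y)=\mathbf 1^\top y/\sqrt h$. Its support is a grid of spacing $2/\sqrt h$. Positive constants $c,C$ may depend on $\delta$.

*Step 1: one variable.* We claim that every real polynomial $F$ of degree at most $t$ and every grid point $z$ with $|z|>L$ satisfy

$$|F(z)|q(z)\le e^{-ct}\sum_{|u|\le L}|F(u)|q(u).\tag{4}$$

Normalize $\phi(u)=F(u)e^{-u^2/2}$ in $L^2(\mathbb R)$. It is a combination of the orthonormal Hermite functions $\psi_0,\dots,\psi_t$. We use their differential equation and Mehler's formula [18]:

$$-\psi_n''+u^2\psi_n=(2n+1)\psi_n,\qquad \sum_{n\ge0}e^{-2\eta n}\psi_n(z)^2=\frac{e^{-z^2\tanh\eta}}{\sqrt{\pi(1-e^{-4\eta})}}\quad(\eta>0).$$

Choose $\eta$ with $(1+\delta)^2\tanh\eta>\eta$. Hoeffding's bound $q(z)\le e^{-z^2/2}$ and the Cauchy–Schwarz inequality give

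$$\big(F(z)q(z)\big)^2\le\phi(z)^2\le\sum_{n\le t}\psi_n(z)^2\le Ce^{2\eta t-L^2\tanh\eta}\le Ce^{-ct}.$$

The differential equation gives $\int(\phi'^2+u^2\phi^2)\le2t+1$. For large $t$, Markov's inequality shows that $\int_{|u|\le L-1}\phi^2\ge\delta/2$. Hence $|\phi(u_0)|\ge ct^{-1/4}$ for some $|u_0|\le L-1$. The nearest grid point $u$ satisfies $|u|\le L$ and

$$|\phi(u)-\phi(u_0)|^2\le|u-u_0|\int\phi'^2\le(2t+1)/t^2.$$

Since $L^4=o(h)$, Stirling's formula gives $q(u)\ge ch^{-1/2}e^{-u^2/2}$. The sum in (4) is therefore at least $t^{-3}$ for large $t$, which proves (4).

*Step 2: many variables.* Let $f$ be a multilinear polynomial of degree at most $t$, and fix $y$ with $U(y)=z>L$. For a grid point $u\le z$, switch a uniformly random set of $j=(z-u)\sqrt h/2$ positive entries of $y$ to $-1$. Let $F_y(u)$ be the mean of $f$ at the resulting point.

The probability that $i$ specified positive entries are all switched is a polynomial of degree $i$ in $j$. Hence $F_y$ is a polynomial of degree at most $t$, with $F_y(z)=f(y)$. Moreover, if $y$ is uniform on $\{U=z\}$, the switched point is uniform on $\{U=u\}$. Applying (4) to $F_y$ and averaging over $y$ gives

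$$\mathbb E\big[|f|\,1_{U=z}\big]\le e^{-ct}\,\mathbb E|f|.$$

Changing the signs of coordinates gives the same bound for $z<-L$, and for every row of $H$ in place of $\mathbf 1^\top$.

*Step 3: duality.* Let $G=\{y:\|Hy\|_\infty\le L\sqrt h\}$. Summing over rows and grid points gives, for large $t$,

$$\mathbb E\big[|f|\,1_{G^c}\big]\le h(h+1)e^{-ct}\,\mathbb E|f|\le\tfrac12\mathbb E|f|.$$

Thus $f\ge0$ on $G$ implies $\mathbb Ef\ge0$. By the separating hyperplane theorem, some distribution on $G$ has the same multilinear moments of degree at most $t$ as the uniform distribution. We take it as the law of $\zeta$. ∎

Now let $t=\lfloor(1-\delta)^2/(2v)\rfloor$ with $v$ small, so that $h<2t^4\le v^{-4}\le k$. Take $\zeta$ from Lemma 1 and an independent $\xi$ from Section 3.2, and set

$$s=\sqrt v\,\zeta+(1-\sqrt v)\,\xi.$$

These sources are $t$-wise independent. Each has extreme values $\pm1$ and variance at least $v$. Furthermore,

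$$\|Hs\|_\infty/\sqrt h\le\sqrt v\,L+t/\sqrt h\le1-\delta^2+1/t=:\gamma<1.$$

After extending $s$ by independent signs, the matrix $(H/(\gamma\sqrt h))\oplus I$ is feasible and has absolute determinant $\gamma^{-h}>1$. So the true parallelotope is not even a minimizer. Since $\delta$ is arbitrary, part 2 follows, and Theorem 1 is proved. ∎

## 4. INDEPENDENT GROUPS OF SUPPORTS

In this section, we prove Theorem 2. Feasible rows can now have Euclidean norm of order $\sqrt k$. We split each row into a coordinate vector, a short vector and a flat vector. We then show that any two flat parts are close to collinear, which makes their contribution to the determinant small.

### 4.1. Necessity

Let $t\le k/2+1$, and let $K$ be the convex hull of $\pm\mathbf 1$ and the points of the box with coordinate sum zero. A constant sign pattern on $t$ coordinates extends to $\pm\mathbf 1$. Any other pattern has sum at most $t-2\le k-t$ in absolute value, so it extends to a point with sum zero. Thus Assumption 2 holds.

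The reflection $I-\frac2k\mathbf 1\mathbf 1^\top$ preserves $K$, so it is feasible, and it violates (2) for $k\ge3$. For $k=3$ and $k=4$, this $K$ is the hexagonal bipyramid and the 16-cell known from the study of "imaginary cubes" [19, 20], which is the case $t=k-1$ of Assumption 2.

### 4.2. Splitting a row

For sufficiency, we may take $t=\lfloor k/2\rfloor+2$. If $k$ is even, replace $K$ by $K\times[-1,1]$ and $P$ by $P\oplus1$, keeping $t$. We may therefore assume that $k$ is odd and $2t-k=3$.

Given $p$, let $T$ index its $t$ largest entries in magnitude, and let $\mu$ be the smallest of these magnitudes. Assumption 2, applied to the signs of $p_T$ and of $-p_T$, gives

$$N(p)\ge\sum_{c\in T}|p_c|-\sum_{c\notin T}|p_c|=3\mu+\sum_c\big||p_c|-\mu\big|.\tag{5}$$

Consequently,

$$N(p)\ge\sum_c\tau_c|p_c|\quad\text{for all }\tau\in\{-1,0,1\}^k\text{ with }\sum_c\tau_c\le3.\tag{6}$$

Let $N(p)\le1$. If $\mu=0$, then (5) gives $\|p\|_1\le1$, so $p$ is a convex combination of the vectors $\pm e_c$.

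If $\mu>0$, put $R=1/\mu$, $Y=Rp$ and $a_c=|Y_c|$. Let $y$ be $Y$ with its entries clipped to $[-1,1]$. Call $(a_c-1)_+$ the *excess* and $(1-a_c)_+$ the *deficit* at $c$. Let $E_1\ge E_2$ be the two largest excesses, attained at coordinates $c_1\ne c_2$ where $a_c$ is largest and second largest. Let $X$ be the sum of the remaining excesses, and let $D$ be the total deficit. By (5),

$$R\ge3+E_1+E_2+X+D.$$

Call a vector *short* if its squared norm is at most $8/9$. We can write $Y-y=\pm(E_1-E_2)e_{c_1}+w$, where

$$\|w\|^2\le2E_2^2+E_2X\le\tfrac89\kappa^2,\qquad\kappa=\tfrac32E_2+\tfrac38X.$$

Define

$$r=R-(E_1-E_2)-\kappa\ \ge\ 3+D+\tfrac12E_2+\tfrac58X.\tag{7}$$

Then $p$ is a convex combination of $\pm e_{c_1}$, a short vector, and the *flat part* $g=y/r$. The weights are $(E_1-E_2)/R$, $\kappa/R$ and $r/R>0$. Note that $\|g\|_\infty\le1/3$.

### 4.3. Comparing two rows

**Lemma 2.** *Let $N(p),N(p')\le1$ and $\mu,\mu'>0$. For one choice of sign, the flat parts satisfy*

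$$\|rg\pm r'g'\|^2\le\tfrac45(r^2+r'^2).$$

*Proof.* Put $\alpha=E_2+E_2'$, $\beta=X+X'$, $\Delta=D+D'$ and $z=r+r'-6$. By (7) and the triangle inequality,

$$z\ge\Delta+\tfrac12\alpha+\tfrac58\beta,\qquad N(Y\pm Y')\le R+R'=6+z+E_1+E_1'+\tfrac12\alpha+\tfrac38\beta.\tag{8}$$

It suffices to show that $\min_\pm\|y\pm y'\|^2\le\frac25(6+z)^2$.

Assign signs to zero entries arbitrarily. Split the coordinates outside $\{c_1,c_1'\}$ into the set $\mathcal A$ where the signs of $Y$ and $Y'$ agree and the set $\mathcal B$ where they differ. Negating $p'$ exchanges the two sets. We repeatedly use the bounds

$$|y_c\pm y_c'|^2\le2|y_c\pm y_c'|,\qquad\sum_c\big(|y_c|-|y_c'|\big)^2\le\Delta.$$

*Case 1: $c_1\ne c_1'$.* Since $k-2$ is odd, we may assume $|\mathcal A|>|\mathcal B|$. Choose $\mathcal A_0\subset\mathcal A$ with $|\mathcal A_0|=|\mathcal B|$, and choose $c_0\in\mathcal A\setminus\mathcal A_0$. Let $\mathcal L=\{c_0,c_1,c_1'\}$.

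Apply (6) to $Y+Y'$ with $\tau=1$ on $\mathcal L\cup\mathcal A_0$ and $\tau=-1$ on $\mathcal B$. Apply it to $Y-Y'$ with $\tau=1$ on $\mathcal L\cup\mathcal B$ and $\tau=-1$ on $\mathcal A_0$. Here and below, unspecified entries of $\tau$ are zero. Averaging the two inequalities gives

$$\sum_{\mathcal L}\max(a_c,a_c')+\sum_{\mathcal A_0\cup\mathcal B}\min(a_c,a_c')\le R+R'.$$

The coordinates $c_1,c_1'$ contribute at least $2+E_1+E_1'$. Those in $\mathcal A_0\cup\{c_0\}$ contribute at least $|\mathcal B|+1-\Delta$. Therefore

$$\sum_{\mathcal B}|y_c-y_c'|\le\sum_{\mathcal B}\big(1+\min(a_c,a_c')\big)\le3+z+\tfrac12\alpha+\tfrac38\beta+\Delta.$$

The coordinates $c_1,c_1'$ add at most $8$ to $\|y-y'\|^2$, and $\mathcal A$ adds at most $\Delta$. By (8),

$$\|y-y'\|^2\le14+2z+\alpha+\tfrac34\beta+3\Delta\le14+5z.$$

In the remaining cases $c_1=c_1'$. Choose the sign of $p'$ so that $|Y_{c_1}+Y'_{c_1}|=2+E_1+E_1'$. Now $|\mathcal A|-|\mathcal B|$ is even.

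*Case 2: $|\mathcal A|\ge|\mathcal B|+2$.* Apply (6) to $Y+Y'$ with $\tau=1$ on $c_1$ and on $|\mathcal B|+2$ coordinates of $\mathcal A$, and with $\tau=-1$ on $\mathcal B$. This gives

$$\sum_{\mathcal B}\big(2-|a_c-a_c'|\big)\le z+\tfrac12\alpha+\tfrac38\beta+\Delta.$$

On $\mathcal B$ we have $|y_c-y_c'|\le2-\big||y_c|-|y_c'|\big|$. The latter is at most $2-|a_c-a_c'|$ plus the two excesses at $c$. These excesses sum to at most $\alpha+\beta$ over $\mathcal B$. Since $y_{c_1}=y'_{c_1}$, we obtain

$$\|y-y'\|^2\le2z+3\alpha+\tfrac{11}4\beta+3\Delta\le8z.$$

*Case 3: $|\mathcal A|\le|\mathcal B|$.* Apply (6) to $Y+Y'$ with $\tau=1$ on $\mathcal A\cup\{c_1\}$ and $\tau=-1$ on $\mathcal B\setminus\{c_2,c_2'\}$. On the latter set, $\sum|a_c-a_c'|\le\beta+\Delta$. Thus

$$\sum_{\mathcal A\cup\{c_1\}}|y_c+y_c'|\le6+z+\tfrac12\alpha+\tfrac{11}8\beta+\Delta,$$

and hence

$$\|y+y'\|^2\le12+2z+\alpha+\tfrac{11}4\beta+3\Delta\le12+\tfrac{32}5z.$$

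Subtracting the three bounds from $\frac25(6+z)^2$ leaves, respectively,

$$\tfrac15(2z^2-z+2),\qquad\tfrac25(z^2-8z+36),\qquad\tfrac25(z^2-4z+6).$$

All three are positive. ∎

### 4.4. Bounding the determinant

**Lemma 3.** *Let $Q$ be an $n\times n$ matrix with $n\ge1$. Suppose that each row is either short or has entries at most $1/3$ in magnitude. Suppose also that any two rows that are not short have a linear combination, with coefficient vector of unit Euclidean norm, whose squared norm is at most $4/5$. Then $(\det Q)^2\le8/9$.*

*Proof.* Assume that $Q$ is nonsingular, and let $j$ be the number of rows that are not short. If $j=0$, use Hadamard's inequality. Otherwise $n\ge9$. Let $G$ be the Gram matrix of these $j$ rows, and put $M=\frac54G-I$.

The diagonal entries of $M$ lie in $(0,\,5n/36-1]$. By hypothesis, no $2\times2$ principal submatrix of $M$ is positive definite, so $M_{il}^2\ge M_{ii}M_{ll}$. Summing gives $\rho:=\|M\|_F\ge\operatorname{tr}M>0$.

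The eigenvalues $\lambda_i$ of $M$ lie in $(-1,\rho]$. The function

$$\chi(\lambda)=\frac{\lambda-\log(1+\lambda)}{\lambda^2}=\int_0^1\frac{u\,du}{1+u\lambda}$$

is decreasing on $(-1,\infty)$. Therefore

$$\log\det(I+M)=\operatorname{tr}M-\sum_i\lambda_i^2\chi(\lambda_i)\le\operatorname{tr}M-\rho+\log(1+\rho)\le\log(1+\operatorname{tr}M).$$

Appending a short row multiplies a Gram determinant by at most $8/9$. Using $j(9/10)^j<7/2$, we get

$$(\det Q)^2\le\Big(\frac89\Big)^n\Big(\frac9{10}\Big)^j\Big(1+j\Big(\frac{5n}{36}-1\Big)\Big)\le\Big(\frac89\Big)^n\frac{n-5}2.$$

The last expression is largest at $n=13$ and $n=14$, where it equals $4(8/9)^{13}<0.87<8/9$. ∎

*Proof of Theorem 2.* Necessity was shown in Section 4.1. For sufficiency, let $P$ be feasible with $|\det P|\ge1$, and split every row as in Section 4.2. By multilinearity, $\det P$ is a convex combination of determinants whose rows are signed coordinate vectors, short vectors, or flat parts of distinct rows of $P$.

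A term that uses the same coordinate vector twice, up to sign, is zero. In any other term, delete the coordinate rows and their columns. Deleting columns preserves shortness and the inequality of Lemma 2. So if any row remains, Lemma 3 bounds the absolute determinant by $\sqrt{8/9}$. If no row remains, it equals $1$.

Since $|\det P|\ge1$, every term of positive weight must consist of coordinate vectors alone. A row with $\mu>0$ gives positive weight to its flat part, so every row has $\mu=0$ and hence $\|p\|_1\le1$. Hadamard's inequality now forces $\|p\|=\|p\|_1=1$ for every row. Thus $P$ is a signed permutation, which is (2). ∎
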